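\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Lip}{\operatorname{Lip}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Approximating smooth and sparse functions by deep neural networks
without product gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of X.~Liu states that networks with one Heaviside layer and two
sigmoidal layers approximate $r$-smooth functions on $[0,1]^d$ at the rate
$\tilde n^{-r/d}$, for every $r>0$, with $\tilde n$ parameters of polynomial
size. We give a short proof from Taylor's formula and the pigeonhole principle.
On each small cube, a fixed number of neurons match the derivatives of the target
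at the center. Off that cube, the same neurons are shifted to an interval where
the sigmoid is almost flat, and they cancel. No product gate or partition of
unity is needed. The parameters are polynomially bounded however slowly the
sigmoid tends to its limits, and the same network reproduces spatial sparseness.
Like the original construction, ours connects the input to the second hidden
layer. We show that this connection can be removed exactly when $r\le d$.
\end{abstract}

\begin{keyword}
Approximation theory \sep deep neural networks \sep sigmoidal activation \sep
saturation \sep sparse approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}

The approximation theory of neural networks asks how many parameters a network
needs to reach a given accuracy, and how large they must be. Both quantities enter
the capacity estimates of learning theory. For functions of smoothness $r$ in $d$
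variables, the benchmark is an error of order $\tilde n^{-r/d}$ with $\tilde n$
parameters. A construction is said to saturate if its rate stops improving when
$r$ passes some threshold.

Mhaskar \cite{Mhaskar} reached the benchmark with one hidden layer, but with very
large weights. Chui, Lin and Zhou \cite{CLZ} treated univariate functions with two
hidden layers, controlled weights and no saturation. Liu \cite{Liu} gave a
multivariate theorem with three hidden layers. Its proof builds one network for
each local Taylor polynomial, another for the indicator of each small cube, and a
third, the product gate, to multiply the two.

In this paper we prove Liu's theorem without these three subnetworks. The
Heaviside layer computes the index $J(x)$ of the cube that contains $x$. The last
layer has, for each cube $j$, a few pairs of neurons with opposite outer weights,
which together match the derivatives of the target at the center of the cube. We
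add $K(J(x)-j)$ to the arguments of these neurons. On cube $j$ this changes
nothing. On the other cubes, for a suitable integer $K$, each pair almost cancels.
The outer weights come from one linear system, and $K$ comes from the pigeonhole
principle.

\section{Main results}

Let $X=[0,1]^d$, write $x=(x^{(1)},\dots,x^{(d)})$, and let $\|x\|$ be the
Euclidean norm. The Heaviside function $\sigma_0$ is the indicator of $[0,\infty)$.
Given an activation $\sigma$, applied componentwise, let $\mathcal H_{3,\tilde n}$
consist of the zero function and the networks $H(x)=\vec a\cdot\vec h_3$, where
\begin{equation}\label{net}
\begin{gathered}
\vec h_1=\sigma_0(W_1x+\vec b_1),\qquad
\vec h_2=\sigma(W_2\vec h_1+Vx+\vec b_2),\\
\vec h_3=\sigma(W_3\vec h_2+\vec b_3),
\end{gathered}
\end{equation}
with at most $\tilde n$ parameters. Every entry of $W_i,V,\vec b_i,\vec a$ counts
as a parameter, even if it is zero.

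The term $Vx$ is absent from the general definition of a deep net in \cite{Liu},
but it is present in the network constructed there: the sigmoidal neurons of the
subnetwork $h_{k+1,L}$ read $x$ and feed the third layer. Thus \eqref{net} is the
architecture of the original proof. Proposition~\ref{plain} below deals with the
class without $V$.

\subsection{Approximation of smooth functions by deep nets}

Let $c_0>0$ and $r=k+v$, with $k\ge0$ an integer and $0<v\le1$. The class
$\Lip(r,c_0)$ consists of the $k$ times differentiable functions $g$ on $X$ with
\[
|\partial^\alpha g(x)-\partial^\alpha g(z)|\le c_0\|x-z\|^v
\qquad(|\alpha|=k,\ x,z\in X).
\]
We work under the two hypotheses of \cite{Liu}.

\medskip\noindent{\bf Assumption 1.} The target $g$ belongs to $\Lip(r,c_0)$.

\medskip\noindent{\bf Assumption 2.} The activation $\sigma$ is non-decreasing and
$1$-Lipschitz, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For some
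$b_0\in\mathbb R$, the derivatives $\sigma^{(p)}(b_0)$, $0\le p\le\max\{k,2\}+1$,
exist and are nonzero.

\medskip
The following is \cite[Theorem 2.1]{Liu}, with an explicit polynomial bound on the
parameters.

\begin{theorem}\label{smooth}
Under Assumptions 1 and 2, for every $\tilde n\ge1$ and $0<\varepsilon\le1$ there
is $H\in\mathcal H_{3,\tilde n}$ such that
\begin{equation}\label{rate}
|g(x)-H(x)|\le C\bigl(\tilde n^{-r/d}+\tilde n\varepsilon\bigr)\qquad(x\in X),
\end{equation}
and every parameter of $H$ has absolute value at most
$C\tilde n^2\varepsilon^{-3}$. The constant $C$ depends only on $d,r,c_0,\sigma$
and $\|g\|_\infty$.
\end{theorem}

The choice $\varepsilon=\tilde n^{-1-r/d}$ balances the two terms.

\begin{corollary}
Under Assumptions 1 and 2, some $H\in\mathcal H_{3,\tilde n}$ with parameters
bounded by $C\tilde n^{5+3r/d}$ satisfies $|g-H|\le 2C\tilde n^{-r/d}$ on $X$.
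\end{corollary}

The same construction proves the version without $V$ for all $r$ and $d$ for which
that version is true.

\begin{proposition}\label{plain}
Theorem~\ref{smooth} holds with the extra requirement $V=0$ if and only if
$r\le d$.
\end{proposition}

\subsection{Sparse approximation by deep nets}

Divide $X$ into $N^d$ closed cubes of side $1/N$, and let $S$ be the union of $s$
of them.

\medskip\noindent{\bf Assumption 3.} The target $f$ belongs to $\Lip(r,c_0)$ and
vanishes outside $S$.

\begin{theorem}\label{sparse}
There are constants $\tilde c$ and $C_1$, depending only on $d$ and $r$, with the
following property. Under Assumptions 2 and 3, for $\tilde n\ge\tilde cN^d$ and
$0<\varepsilon\le1$ there is $H\in\mathcal H_{3,\tilde n}$, with parameters bounded
by $C\tilde n^2\varepsilon^{-3}$, such that
\begin{align*}
|f(x)-H(x)|&\le C_1c_0\tilde n^{-r/d}+C\tilde n\varepsilon &&(x\in X),\\
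|H(x)|&\le C\tilde n\varepsilon &&(x\in X\setminus S).
\end{align*}
Here $C\ge1$ depends only on $d,r,c_0,\sigma$ and $\|f\|_\infty$.
\end{theorem}

In particular, for $T\ge r/d$ the choice $\varepsilon=\tilde n^{-T-1}/C$ keeps the
rate $\tilde n^{-r/d}$ and gives $|H|\le\tilde n^{-T}$ off $S$.

Theorem~\ref{sparse} corresponds to \cite[Theorem 2.3]{Liu}, with two differences.
Our second estimate holds on all of $X\setminus S$, whereas \cite{Liu} also
excludes the small cubes that touch $S$. On the other hand, the first estimate is
printed in \cite{Liu} with $C_1=1$, which we do not claim. The proof there drops a
factor of this kind when it passes from the mesh size to the number of parameters.

\section{Related work}

The closest work is \cite{Liu}, which extends the method of \cite{CLZ}. It writes
a Taylor polynomial as a sum of ridge polynomials and replaces these by neurons,
one degree at a time. It then derives a product gate from the square function,
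multiplies by approximate indicators, and follows the errors through the gate. The
indicators use a weight $K_\varepsilon$ so large that $\sigma$ is within
$\varepsilon$ of its limits outside $[-K_\varepsilon,K_\varepsilon]$. Assumption~2
allows $1-\sigma(t)\sim1/\log t$, and then $K_\varepsilon$ is exponential in
$1/\varepsilon$. That construction therefore needs a tail condition to give
polynomial weights. Ours needs none, because it asks only that $\sigma$ be almost
constant on certain intervals.

Related rates were proved by Bauer and Kohler \cite{BK}, G\"uhring and Raslan
\cite{GR}, Langer \cite{Langer}, De Ryck, Lanthaler and Mishra \cite{DLM}, and
recently Y.~Liu, Wang, Wu and Zhang \cite{LWWZ}. These proofs also assemble
subnetworks for monomials or products. They use no Heaviside neurons, so they face
an additional difficulty at the faces of the cubes, and we do not reprove their
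theorems.

Several of our ingredients are known. Extracting polynomials from the Taylor
expansion of the activation, including the approximation of the identity by one
neuron, is classical \cite{Mhaskar,Pinkus}. Matching derivatives at a point by a
linear system for the outer weights, as in Lemma~\ref{jet}, appears in C.~Huang
\cite{CHuang}. Silencing a group of neurons by a large shift of their arguments is
used to memorize finite data sets by G.-B.~Huang \cite{GBHuang} and by Yun, Sra and
Jadbabaie \cite{YSJ}. Cubes are encoded by one integer in \cite{SYZ}, and narrow
layers are placed between wide ones to save parameters in \cite{PLYS}. The negative
half of Proposition~\ref{plain} is the counting argument of Kong, Chen, Langer and
Schmidt-Hieber \cite[Theorem 1]{KCLS}. What we add is to apply the shift directly
to the neurons that match the derivatives, arranged in cancelling pairs, and to
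choose its size by averaging. We have not seen this combination elsewhere.

\section{Proofs}

Replacing $\sigma$ by $\sigma(b_0+\cdot)$ only translates the biases, so we assume
$b_0=0$. The letter $C$ and the $O$-notation denote constants that depend only on
the quantities listed in Theorem~\ref{smooth}. For $p\in\{1,k\}$ we have
\begin{equation}\label{taylor}
\sigma(t)-\sigma(0)=\sum_{i=1}^{p}\frac{\sigma^{(i)}(0)}{i!}\,t^i+O(|t|^{p+1})
\qquad(|t|\le1).
\end{equation}
This holds near $0$ because $\sigma^{(p+1)}(0)$ exists, and elsewhere because
$\sigma$ is bounded.

\subsection{Localization by a shift}

For an integer $n\ge2$, put $M=n^d$ and
\begin{equation}\label{index}
u_n(t)=\sum_{i=1}^{n-1}\sigma_0\Bigl(t-\frac in\Bigr),\qquad
J(x)=\sum_{l=1}^d n^{l-1}u_n(x^{(l)}).
\end{equation}
The sets $A_j=\{x\in X:J(x)=j\}$, $0\le j<M$, partition $X$ into cubes of side
$1/n$. Let $\xi_j$ be the center of $A_j$. Define
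\[
\Delta(t,h)=\sigma(t+h)-\sigma(t),\qquad \omega(t)=\sigma(t+1)-\sigma(t-1).
\]
Since $\sigma$ is monotone,
\begin{equation}\label{osc}
|\Delta(t,h)|\le\omega(t)\qquad(|h|\le1).
\end{equation}
The first lemma finds a shift $K$ whose nonzero multiples make these differences
small.

\begin{lemma}\label{flat}
For $0<\varepsilon\le1$ there is an integer $K$ with $1\le K\le2/\varepsilon$ and
\[
\sum_{0<|m|<M}\omega(Km)\le4M\varepsilon .
\]
\end{lemma}

\begin{proof}
We have $\omega\ge0$, and $\sum_{q\in\mathbb Z}\omega(q)=2$ by telescoping. Let
$Q=\lceil1/\varepsilon\rceil$. For $m\ne0$ the integers $m,2m,\dots,Qm$ are
distinct, so $\sum_{K=1}^Q\sum_{0<|m|<M}\omega(Km)\le4M$. Take the $K$ with the
smallest inner sum.
\end{proof}

\subsection{Proof of Theorem \ref{smooth}}

The second lemma is Taylor's formula with neurons in place of monomials. Put
$D=\binom{k+d}{d}-1$.

\begin{lemma}\label{jet}
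There are affine functions $\ell_0,\dots,\ell_D$, bounded by $1$ on $[-1,1]^d$, and
for each $\xi\in X$ numbers $a_i(\xi)$ with $|a_i(\xi)|\le C$, such that
\[
L_\xi(x):=\sum_{i=0}^Da_i(\xi)\,\Delta\bigl(0,\ell_i(x-\xi)\bigr)
\]
satisfies $|g(x)-L_\xi(x)|\le C\|x-\xi\|^r$ for all $x\in X$.
\end{lemma}

\begin{proof}
Write $y=x-\xi$ and
$P_\xi(x)=\sum_{|\alpha|\le k}\partial^\alpha g(\xi)y^\alpha/\alpha!$. By Taylor's
formula, for some $\theta\in[0,1]$,
\begin{equation}\label{remainder}
|g(x)-P_\xi(x)|
=\Bigl|\sum_{|\alpha|=k}
\bigl(\partial^\alpha g(\xi+\theta y)-\partial^\alpha g(\xi)\bigr)
\frac{y^\alpha}{\alpha!}\Bigr|
\le d^{k/2}c_0\|y\|^r .
\end{equation}
In particular $|P_\xi|\le C$ on $X$. All norms on the polynomials of degree at most
$k$ are equivalent, so $|\partial^\alpha g(\xi)|\le C$ for $|\alpha|\le k$.

The $D$ monomials $w^\alpha$, $1\le|\alpha|\le k$, are linearly independent on
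$[0,1/d]^d$. Hence we can fix points $w_1,\dots,w_D$ of this cube for which the
matrix $(w_i^\alpha)$ is invertible. Let $\ell_0=1$ and $\ell_i(y)=w_i\cdot y$ for
$i\ge1$. Since $\sigma$ is non-decreasing and $\sigma'(0)\ne0$, we have
$\sigma(1)>\sigma(0)$. The equations
\begin{equation}\label{system}
a_0(\xi)=\frac{g(\xi)}{\sigma(1)-\sigma(0)},\qquad
\sum_{i=1}^Da_i(\xi)w_i^\alpha
=\frac{\partial^\alpha g(\xi)}{\sigma^{(|\alpha|)}(0)}\quad(1\le|\alpha|\le k)
\end{equation}
therefore define numbers with $|a_i(\xi)|\le C$. (If $k=0$, only $a_0$ occurs.) By
\eqref{taylor} and the multinomial theorem,
\[
\Delta(0,w_i\cdot y)=\sum_{1\le|\alpha|\le k}
\sigma^{(|\alpha|)}(0)\,w_i^\alpha\,\frac{y^\alpha}{\alpha!}
+O(|w_i\cdot y|^{k+1}).
\]
Multiplying by $a_i(\xi)$, summing, and using \eqref{system}, we get
\begin{equation}\label{match}
|L_\xi(x)-P_\xi(x)|\le C\sum_{i=1}^D|a_i(\xi)|\,|w_i\cdot y|^{k+1}.
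\end{equation}
This is at most $C\|y\|^r$, because $r\le k+1$ and $\|y\|\le\sqrt d$. Now add
\eqref{remainder}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Step 1: the last layer. With $K$ from Lemma~\ref{flat}, define a network with one
hidden layer on $\mathbb R^d\times\mathbb R$ by
\[
F(x,t)=\sum_{j=0}^{M-1}\sum_{i=0}^D
a_i(\xi_j)\,\Delta\bigl(K(t-j),\,\ell_i(x-\xi_j)\bigr).
\]
Let $x\in X$ and $t=J(x)$. The terms with $j=J(x)$ add up to $L_{\xi_{J(x)}}(x)$.
Applying \eqref{osc} and Lemma~\ref{flat} to the other terms gives
\begin{equation}\label{select}
|F(x,J(x))-L_{\xi_{J(x)}}(x)|\le C\sum_{0<|m|<M}\omega(Km)\le CM\varepsilon .
\end{equation}

Step 2: the middle layer. It only has to pass on the $d+1$ numbers
$x^{(1)},\dots,x^{(d)},J(x)$, which lie in $[0,M]$. Put
\[
\delta=\frac{\varepsilon}{KM^2},\qquad
e(t)=\frac{\sigma(\delta t)-\sigma(0)}{\delta\sigma'(0)},
\]
and define
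\[
H(x)=F\bigl(e(x^{(1)}),\dots,e(x^{(d)}),e(J(x))\bigr).
\]
By \eqref{taylor} with $p=1$, we have $|e(t)-t|\le C\delta M^2=C\varepsilon/K$ on
$[0,M]$. Since $\sigma$ is $1$-Lipschitz, $F$ is $CMK$-Lipschitz. Hence
$|H(x)-F(x,J(x))|\le CM\varepsilon$, and \eqref{select} gives
\begin{equation}\label{key}
|H(x)-L_{\xi_j}(x)|\le CM\varepsilon\qquad(x\in A_j).
\end{equation}
By Lemma~\ref{jet}, it follows that $|g-H|\le C(M^{-r/d}+M\varepsilon)$ on $X$.

Step 3: the parameters. By \eqref{index}, $H$ has the form \eqref{net} with widths
$d(n-1)$, $d+1$ and $2(D+1)M$. The middle width is fixed, so $H$ has at most
$\kappa M$ parameters, zeros included, where $\kappa=\kappa(d,k)\ge1$. The outer
weights and the parameters of the first two layers are bounded by $C$. Those of the
third layer are bounded by
\[
C(K/\delta+KM)\le CM^2\varepsilon^{-3}.
\]
If $\tilde n\ge2^d\kappa$, take $n=\lfloor(\tilde n/\kappa)^{1/d}\rfloor$. Then
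$2^{-d}\tilde n\le\kappa M\le\tilde n$, and the theorem follows. If
$\tilde n<2^d\kappa$, take $H=0$ and enlarge $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{plain}]
Let $r\le d$, and round $x$ to $q(x)=M^{-1}(u_M(x^{(l)}))_{l=1}^d$. Since $n$
divides $M$, we have $J(q(x))=J(x)$, and both $q(x)$ and $J(x)$ are linear in the
$d(M-1)$ neurons $\sigma_0(x^{(l)}-i/M)$. So, for the network $H$ above, $H\circ q$
has the form \eqref{net} with $V=0$. Its middle width is still $d+1$, so Step~3
applies with a larger $\kappa$. As $\|x-q(x)\|\le\sqrt d/M$, the additional error is
\[
|g(x)-g(q(x))|\le CM^{-\min\{r,1\}}\le CM^{-r/d}.
\]

Now let $r>d$. Then $k\ge1$, so $g(x)=x^{(1)}$ belongs to $\Lip(r,c_0)$. Along the
edge $\{(t,0,\dots,0):0\le t\le1\}$, each Heaviside neuron changes its value at
most once. A network in $\mathcal H_{3,\tilde n}$ with $V=0$ thus takes at most
$\tilde n+1$ values there, and its uniform error is at least $1/(2\tilde n+2)$. For
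$\varepsilon=\tilde n^{-1-r/d}$ and large $\tilde n$, this contradicts \eqref{rate}.
\end{proof}

\subsection{Proof of Theorem \ref{sparse}}

\begin{proof}
Put $\tilde c=2^d\kappa$, and let $n$ be the largest multiple of $N$ with
$\kappa n^d\le\tilde n$. Then $n\ge2$ and $2^{-d}\tilde n\le\kappa M\le\tilde n$.
Carry out the construction above for $g=f$, with each $w_i$ replaced by
$\lambda w_i$, where $0<\lambda\le1$. The solution of \eqref{system} is now
$O(\lambda^{-k})$, so the right side of \eqref{match} is at most $C\lambda\|y\|^r$,
with $C$ independent of $\lambda$. Fix $\lambda=\min\{1,c_0/C\}$. By
\eqref{remainder},
\[
|f(x)-L_{\xi_j}(x)|\le(1+d^{k/2})c_0\|x-\xi_j\|^r\le C_1c_0\tilde n^{-r/d}
\qquad(x\in A_j).
\]
Together with \eqref{key}, this is the first estimate. The parameters are bounded
as in Step~3.

Let $x\in A_j\setminus S$. Since $N$ divides $n$, the cube $A_j$ lies in one closed
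cube of side $1/N$. That cube contains $x$, so it is not one of those forming $S$.
Hence $f$ vanishes near $\xi_j$, and \eqref{system} gives $L_{\xi_j}=0$. The second
estimate now follows from \eqref{key}.
\end{proof}

\end{document}
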